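# The Robust Capacity of Distortion-Free Semantic Watermarks under Key-Independent Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box semantic watermark samples $N$ outputs and lets a secret key decide which one to release. We ask how much evidence this choice can leave for a given generator if the output is then edited, independently of the key, to an embedding with cosine similarity at least $\rho$ to the original. Evidence is the expected negative log $p$-value of a detector that sees one embedding. We show that the answer is the mean of an explicit Gaussian functional of the candidates, up to an additive $O_\rho(\sqrt{\log N\log\log N})$. One fixed detector attains it for every generator with finitely many outputs, using an ideal random key and an exactly distortion-free selection rule whose running time we do not bound. No distortion-free scheme does better on all rotated copies of the embedding in sufficiently high dimension. The upper bound comes from a new data-processing inequality for selected Gaussian vectors.

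For generators known only to have semantic entropy $H$ at a fixed cosine threshold $s\in(0,1)$, we give a polynomial-time rule. To first order it detects edited outputs at $\log(1/\mathrm{FPR})=\frac{(\rho^2-s)_+}{1-s}\min\{H,\log N\}$, which is optimal in the worst case. In contrast, the random-hyperplane scheme of Yossef, Patashnik, and Zamir retains only bounded evidence after such edits, however many candidates it uses.

## 1 Introduction

A watermark allows the holder of a key to recognize the outputs of a generative model. When the model is available only through a sampling interface, a watermark can still be inserted by drawing several candidates and choosing among them. If each candidate is equally likely to be chosen on average over the key, the output distribution is unchanged.

Yossef, Patashnik, and Zamir (2026) make this choice depend on a semantic embedding, so that the signal can survive edits. They hash each embedding with random hyperplanes and give each hash code a secret score. They bound clean detection from below in terms of *semantic entropy*, and they compute the probability that an edit preserves a code. They also prove that every selection scheme satisfies $\mathrm{TPR}\le N\cdot\mathrm{FPR}$.

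This ceiling involves neither the edit nor the arrangement of the candidates, although both matter. Candidates for one prompt may share a direction, form clusters, or fill a low-dimensional subspace. Each arrangement might call for its own scoring rule, yet the detector does not know the prompt. We therefore ask: *for a given generator and encoder, how much evidence can any selection scheme leave after an edit, and can one detector extract that amount for all generators?*

We answer both questions for a single output, detectors that see only its embedding, and edits that are independent of the key. Our contributions are the following.

1. We define the *robust capacity* of a candidate pool by a convex program. Its mean is the optimal evidence of a distortion-free scheme, up to an additive $O_\rho(\sqrt{\log N\log\log N})$. This holds for each finitely supported embedding distribution separately, taking the worst case over its rotations in high dimension. One detector, based on a list of Gaussian projections, attains the bound (Theorem 2).
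2. We prove an inequality that limits the relative entropy of a noisy vector selected from correlated Gaussian vectors, in terms of their geometry (Theorem 3). It is what rules out substantial gains from any other scoring rule.
3. We find the first-order optimal false-positive exponent in the worst case over generators of given semantic entropy, and attain it in polynomial time (Theorem 4). We also show that the hash-based scheme has exponent zero (Proposition 5).

## 2 Related works

Kuditipudi et al. (2024) and Christ et al. (2024) developed watermarks that preserve a language model's distribution, and Bahri and Wieting (2024) obtained one from sampling access alone. SemStamp hashes sentence embeddings (Hou et al., 2024), while SwordStamp prefers candidates far from a region boundary (Diaa et al., 2026). SemField replaces regions by one keyed Gaussian direction (Gumma et al., 2026). Its score is the building block of our detector, but its greedy selection is not distortion-free in general.

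Optimal robust watermarks have been characterized for perturbation graphs, through a linear program (Huang et al., 2023), and for edits that stay within the classes of a fixed semantic partition (Ai and He, 2026). Neither work limits the number of samples, and cosine neighborhoods do not form a partition.

Using many secret directions to overcome interference known to the embedder is the idea of dirty-paper coding (Costa, 1983; Cohen and Lapidoth, 2002). It appears in zero-bit image watermarking (Furon and Bas, 2008), whose error exponents were studied by Merhav and Sabbag (2008). Those methods modify a host signal, whereas we may only select one.

Our samplers adapt the Poisson functional representation (Li and El Gamal, 2018), the likelihood encoder (Song et al., 2016), and the Metropolis–Hastings rule. Our upper bound starts from Gordon's (1985) comparison theorem, used inside an exponential moment as in Stojnic (2013). The additional step combines it with convexity of entropy along generalized geodesics (Ambrosio et al., 2008). To our knowledge, the resulting inequality and the generator-by-generator characterization are new.

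## 3 Preliminaries

Fix $N\ge2$ and $\rho\in(0,1)$. Logarithms are natural, $L=\log N$, $\ell=L+3$, and $x_+=\max\{x,0\}$. We write $\gamma$ for the standard Gaussian law, $\Phi$ for its one-dimensional distribution function, and $\bar\Phi=1-\Phi$. For a law or a random vector, $\mathrm{KL}(\cdot)$ denotes relative entropy with respect to $\gamma$.

A generator, a prompt, and a normalized encoder induce an *embedding distribution* $\mu$ on a unit sphere. Seeds come from a finite set, as in Yossef et al., so $\mu$ is always finitely supported. The *pool* $z_{1:N}$ consists of $N$ independent samples from $\mu$.

A *scheme* $\mathsf W$ in dimension $d$ has a random key $\kappa$ independent of the pool, a randomized rule that selects $I\in[N]$, and a detector $p_\kappa$. All are measurable. The detector returns a valid $p$-value:
$$
\Pr_\kappa[p_\kappa(z)\le\alpha]\le\alpha\qquad\text{for every unit }z\in\mathbb R^d\text{ and every }\alpha\in[0,1].
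$$
The scheme is *distortion-free* if $z_I\sim\mu$ for every $\mu$, on average over the key.

A *$\rho$-edit* is a randomized map from the released embedding $z_I$ to a unit vector $z'$ with $\langle z_I,z'\rangle\ge\rho$. It may depend on $\mu$ and $\mathsf W$, but it has no access to the key. At false-positive level $\alpha$, the true-positive rate is $\mathrm{TPR}(\alpha)=\Pr[p_\kappa(z')\le\alpha]$. The *evidence* is
$$
\mathrm{Ev}_\rho(\mathsf W,\mu)=\inf_{\rho\text{-edits}}\ \mathbb E\log\frac1{p_\kappa(z')}.
$$

A scheme with black-box access to the encoder must also work when the encoder is composed with a linear isometry $O:\mathbb R^k\to\mathbb R^d$, which changes no similarity. We call the resulting distribution $O\mu$ a *rotated copy* of $\mu$.

## 4 Robust Capacity for Distortion-Free Watermarking

Semantic entropy describes $\mu$ at one scale. Having semantic entropy at least $H$ at radius $\varepsilon=1-s$ means that independent $z,\tilde z\sim\mu$ satisfy
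$$
\Pr[\langle z,\tilde z\rangle\ge s]\le e^{-H}.\tag{1}
$$
To describe an individual generator, we use a quantity that depends on all inner products in the pool.

**Definition 1 (Robust capacity).** Let $B_\rho(z)=\{\varphi:\|\varphi\|\le1,\ \langle\varphi,z\rangle\ge\rho\}$. For vectors $\varphi_1,\dots,\varphi_N$ and $\psi\in\mathbb R^N$, let
$$
\Lambda(\varphi,\psi)=\log\mathbb E_{g\sim\gamma}\exp\max_i\Big\{\tfrac12\langle\varphi_i,g\rangle_+^2-\psi_i\Big\}.
$$
The robust capacity of a pool is
$$
C_\rho(z_{1:N})=\inf\Big\{\Lambda(\varphi,\psi):\ \varphi_i\in B_\rho(z_i),\ \textstyle\sum_i\psi_i=0\Big\},\tag{2}
$$
and $C_{\rho,N}(\mu)=\mathbb E\,C_\rho(z_{1:N})$.

Each part of the formula has a role. A Gaussian direction $g$ gives an edited embedding $\varphi$ about $\frac12\langle\varphi,g\rangle_+^2$ nats of evidence. The maximum chooses a candidate, and the prices $\psi_i$ make that choice uniform. The exponential moment accounts for searching through many directions and paying for the search. The infimum over $\varphi$ is the edit.

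Appendix A shows that capacity is unchanged by isometries and has the dual form
$$
C_\rho(z_{1:N})=\sup_{Q_1,\dots,Q_N}\Big\{\frac1N\sum_i\min_{\varphi\in B_\rho(z_i)}\mathbb E_{g\sim Q_i}\tfrac12\langle\varphi,g\rangle_+^2-\mathrm{KL}(\bar Q)\Big\},\tag{3}
$$
where $\bar Q=\frac1N\sum_iQ_i$ and the $Q_i$ range over laws of finite relative entropy.

## 5 Method

The key is a list $\kappa=(g_j)_{j\le K}$ of independent standard Gaussian vectors in $\mathbb R^d$. Selection pairs a candidate with a direction from this list. Our first rule takes $K=\infty$ and realizes a nearly optimal solution of (3).

**Algorithm 1: Capacity-based selection.**

1. Without reading the key, choose $Q_1,\dots,Q_N$ attaining (3) within $1$. Set $q_i=dQ_i/d\gamma$ and $q=\frac1N\sum_iq_i$.
2. Draw the arrival times $T_1<T_2<\cdots$ of a rate-one Poisson process. Set $J=\arg\min_jT_j/q(g_j)$.
3. Return candidate $i$ with probability $q_i(g_J)/(Nq(g_J))$.

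Our second rule has a finite key and needs no optimization. For a parameter $t>0$, set
$$
q_i(g)=e^{t\langle g,z_i\rangle-t^2/2},\qquad Z(\kappa)=\frac1{NK}\sum_{i,j}q_i(g_j).
$$
Sampling a pair $(i,j)$ in proportion to $q_i(g_j)$ would favor some candidates over others. A comparison with one simulated key removes this bias exactly.

**Algorithm 2: Selection with a decoy key.**

1. Draw $(I',J')$ uniformly from $[N]\times[K]$. Form $\kappa'$ by drawing a fresh Gaussian list and adding $tz_{I'}$ to its $J'$-th entry.
2. With probability $\min\{1,Z(\kappa)/Z(\kappa')\}$, *accept*: using the true key, draw $(I,J)$ in proportion to $q_i(g_j)$ and return candidate $I$.
3. Otherwise, return candidate $I'$.

Both rules return each candidate with probability exactly $1/N$. They therefore preserve the distribution of the whole output, including features that the encoder ignores. They share one detector, which does not depend on $\mu$ or $\rho$.

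**Algorithm 3: Detection.** Given an embedding $z$, return
$$
p_\kappa(z)=\min\Big\{1,\ \inf_{j\le K}\ 2j(1+\log j)^2\,\bar\Phi(\langle g_j,z\rangle)\Big\}.
$$
This is a valid $p$-value by the union bound, since $\sum_j1/(2j(1+\log j)^2)\le1$.

## 6 Theoretical Guarantees

Our main result identifies robust capacity with the optimal evidence. The constants depend only on $\rho$.

**Theorem 2 (Robust capacity and optimal evidence).** *Let $\mu$ be a finitely supported embedding distribution.*

*(a) Algorithms 1 and 3, with $K=\infty$, form a distortion-free scheme $\mathsf W^\star$ in every dimension. For every isometry $O$,*
$$
\mathrm{Ev}_\rho(\mathsf W^\star,O\mu)\ge C_{\rho,N}(\mu)-O_\rho(\log\ell).
$$

*(b) There is $d_0=d_0(\mu,N,\rho)$ such that every distortion-free scheme $\mathsf W$ in dimension $d\ge d_0$ satisfies, for some isometry $O$,*
$$
\mathrm{Ev}_\rho(\mathsf W,O\mu)\le C_{\rho,N}(\mu)+O_\rho\big(\sqrt{\ell\log\ell}\big).
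$$

Part (a) remains true if the edit also sees the pool. Part (b) remains true if the selection rule is told $O\mu$ and the detector is designed for the rotated copies of this particular $\mu$.

The difficulty in (b) is that a detector may be any function on a sphere of enormous dimension. The following inequality reduces all such functions to a single Gaussian direction.

**Theorem 3 (Gaussian selection inequality).** *Let $0<\Delta\le1/2$. Let $\varphi_1,\dots,\varphi_N\in\mathbb R^k$ have norms in $(0,1-\Delta]$ taking at most $1/\Delta$ distinct values. Let $\Gamma$ be a standard Gaussian $d\times k$ matrix, let $I\in[N]$ depend arbitrarily on $\Gamma$, and let $\xi\sim\gamma$ be independent of $(\Gamma,I)$. Then*
$$
Y=\Gamma\varphi_I+\sqrt{1-\|\varphi_I\|^2}\;\xi
$$
*satisfies, for every $\psi\in\mathbb R^N$,*
$$
\mathrm{KL}(Y)\le\mathbb E\psi_I+\Lambda(\varphi,\psi)+\frac{8\log\ell}{\Delta}.
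$$

The error is independent of both dimensions. We next determine what semantic entropy alone guarantees, now in terms of detection rates.

**Theorem 4 (Semantic entropy and robust detection).** *Fix $s,\delta\in(0,1)$ and $H>0$, and let*
$$
L_*=\min\{H,\log N\},\qquad\beta=\frac{(\rho^2-s)_+}{1-s}.
$$

*(a) There are $t$ and $K$, independent of $\rho$, with $\log K=\frac s{1-s}L_*+O_{s,\delta}(1+\sqrt{L_*})$, such that the following holds. Algorithms 2 and 3 form a distortion-free scheme using $O(NKd)$ real operations. For every $\mu$ satisfying (1) and every $\rho$-edit, $\mathrm{TPR}(\alpha)\ge1-\delta$ at a level*
$$
\alpha\le\exp\big(-\beta L_*+O_{s,\delta}(1+\sqrt{L_*})\big).
$$

*(b) Fix $\alpha\in(0,1)$. In every sufficiently large dimension, every scheme, distortion-free or not, admits a distribution satisfying (1) and a $\rho$-edit for which*
$$
\mathrm{TPR}(\alpha)\le\exp\Big(-\Big(\sqrt{\log(1/\alpha)}-\sqrt{\beta\log\lceil e^{L_*}\rceil}\Big)_+^2\Big)+\delta.
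$$

Thus, when $H\ge\log N$, the best worst-case false-positive rate at constant power is $N^{-\beta+o(1)}$. When $\rho^2\le s$, the bound becomes $\mathrm{TPR}(\alpha)\le\alpha+\delta$. In that range, no amount of semantic entropy at this radius guarantees any robustness.

Finally, we compare with independently scored hash codes.

**Proposition 5 (Hash codes have bounded evidence).** *Consider the scheme of Yossef et al. with Gumbel selection, ideal keyed scores, and $M$ random hyperplanes in dimension at least two. Let it use the exact-code detector, or the boundary-aware detector with Hamming radius one and a fixed margin. Average all rates over the key and hyperplanes. There are $A_\rho,c_\rho>0$ such that, for all $\mu,N,M$ and every edit with cosine exactly $\rho$ that has no access to the key or hyperplanes,*
$$
\mathrm{TPR}\le A_\rho\,\mathrm{FPR}^{\,c_\rho}.
$$
*In particular, its evidence is $O_\rho(1)$.*

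## 7 Examples

**The radius $\varepsilon=1/2$.** This is the radius at which Yossef et al. tabulate semantic entropy. Here $\beta=(2\rho^2-1)_+$, which equals $0.62$ at $\rho=0.9$ and vanishes at $\rho=1/\sqrt2$.

**Low-dimensional variation.** If $\mu$ lies in a $k$-dimensional subspace, taking $\varphi_i=\rho z_i$ and $\psi=0$ gives
$$
C_{\rho,N}(\mu)\le\log\mathbb E\,e^{\rho^2\|g\|^2/2}=\tfrac k2\log\tfrac1{1-\rho^2},\qquad g\in\mathbb R^k.
$$
This bound does not grow with $N$.

**Independent binary attributes.** Let $\mu$ be uniform on $\{\pm1/\sqrt k\}^k$, let $N=4^k$, and let $k\to\infty$. Since $\Lambda$ is jointly convex, equal candidates can share one pair $(\varphi_z,\psi_z)$. A pool containing every vertex, with frequencies $\pi$, thus has capacity $\inf\{\sum_z\pi_z\psi_z+\Lambda(\varphi,\psi)\}$. This function of $\pi$ is concave and nonnegative.

For uniform $\pi$, averaging over the symmetries of the cube shows that $\varphi_z=\rho z$ and $\psi=0$ are optimal. The same choice bounds every pool from above. All frequencies are at least $(1-o(1))2^{-k}$ with probability $1-o(1)$, so concavity gives
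$$
C_{\rho,N}(\mu)\sim\log\mathbb E\,e^{\rho^2\|g\|_1^2/(2k)}\sim k\max_a\Big\{\log(2\Phi(a))-\frac{1-\rho^2}{2\rho^2}a^2\Big\}.
$$
The second step uses $e^{x^2/2}=\mathbb E_{\zeta\sim\gamma}e^{\zeta x}$ and Laplace's method.

As $\rho\to0$, the optimal evidence per attribute is asymptotic to $\rho^2/\pi$. The two standard upper bounds miss this constant. Hypercontractivity gives $\rho^2\log2$, and the mutual information between $z$ and any $\rho$-edit is at least $\rho^2/2$ per attribute. Robust capacity is therefore different from the rate–distortion function.

## 8 Organization of the Appendices

Appendix A states the cited tools and proves (3). Appendix B analyzes Algorithm 1. Appendix C proves the Gaussian selection inequality, and Appendix D uses it to complete Theorem 2. Appendix E treats semantic entropy, and Appendix F treats hash codes.

## 9 Limitations and Future Work

- **Small pools.** Our error terms can exceed the main terms at $N=32$, and we report no experiments.
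- **Key reuse.** We analyze one output and an edit that has no information about the key. Repeated use may reveal the favored directions.
- **Worst-case encoders.** The upper bounds need high dimension and allow every embedding within the cosine constraint. A particular encoder may make some of these edits unrealizable.
- **Efficiency and detection curves.** Algorithm 1 uses an infinite key. We have a polynomial-time rule and matching bounds on detection rates only for the worst case under (1).

## 10 Conclusion

For single outputs and key-independent edits, robust capacity determines the evidence that distortion-free selection can guarantee across high-dimensional rotations of an embedding, up to $o(\log N)$. Only the selection rule has to adapt to the generator. The same list of Gaussian projections serves as the detector in every case.

## Appendix A: Formal Preliminaries

### A.1 Cited Tools

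We write $\mathrm{KL}(X\mid A)$ for the average relative entropy of the conditional laws, and $\mathsf H$ for Shannon entropy. For discrete $U$, the chain rule gives
$$
\mathrm{KL}(X\mid A)\le\mathrm{KL}(X\mid A,U)\le\mathrm{KL}(X\mid A)+\mathsf H(U).\tag{4}
$$
A nonnegative integer variable satisfies $\mathsf H(U)\le1+\log(1+\mathbb EU)$. Finite $\mathrm{KL}$ implies a density and finite second moments. We also use the following results.

**Gibbs principle.** For $F$ bounded below, $\log\mathbb E_Pe^F=\sup_Q\{\mathbb E_QF-\mathrm{KL}(Q\|P)\}$, over $Q$ with $\mathrm{KL}(Q\|P)<\infty$.

**Minimax (Fan, 1953).** Suppose a real function is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_y=\sup_y\min_x$.

**Min–max comparison (Gordon, 1985).** Let $(A_{a,u})$ and $(B_{a,u})$ be finite centered Gaussian families with $\mathbb EA_{a,u}A_{a',u'}\ge\mathbb EB_{a,u}B_{a',u'}$, with equality when $a=a'$. For any constants $c_{a,u}$, the variable $\max_a\min_u(A_{a,u}+c_{a,u})$ is stochastically dominated by $\max_a\min_u(B_{a,u}+c_{a,u})$. Monotone limits extend this to countable families.

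**Generalized geodesics (Ambrosio et al., 2008, Section 9.3).** Let $X,X_0,X_1$ have finite $\mathrm{KL}$. Let $S_j$ be the quadratic-cost optimal transport map from the law of $X$ to that of $X_j$. For $\theta\in[0,1]$,
$$
\begin{aligned}
\mathrm{KL}\big((1-\theta)S_0(X)+\theta S_1(X)\big)\le{}&(1-\theta)\mathrm{KL}(X_0)+\theta\,\mathrm{KL}(X_1)\\
&-\tfrac12\theta(1-\theta)\,\mathbb E\|S_0(X)-S_1(X)\|^2.
\end{aligned}\tag{5}
$$

**Convexity inequality (Kahane, 1985).** For a centered Gaussian vector $A$, weights $w_i\ge0$, and a convex $F$ of at most polynomial growth, $\mathbb EF(\sum_iw_ie^{A_i-\mathbb EA_i^2/2})$ is nondecreasing under entrywise increase of the covariance matrix.

**Hypercontractivity (Nelson, 1973).** If $X,\xi\sim\gamma$ are independent, $r\in(0,1)$, and $u>0$, then
$$
\mathbb E\,f(X)\,h\big(rX+\sqrt{1-r^2}\,\xi\big)\le\|f\|_{1+r^2u}\,\|h\|_{1+1/u}.
$$

### A.2 The Dual Form of Capacity

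For vectors $\varphi_i$ of norm at most one and a probability vector $\pi$, define
$$
v_\varphi(\pi)=\sup\Big\{\mathbb E\tfrac12\langle\varphi_I,g\rangle_+^2-\mathrm{KL}(g)\Big\}.
$$
The supremum is over joint laws of $(I,g)$ with $I\sim\pi$ and $\mathrm{KL}(g)<\infty$.

**Lemma 6 (Duality).** *If $\pi$ has full support, or if all $\|\varphi_i\|<1$, then*
$$
v_\varphi(\pi)=\inf_\psi\{\langle\pi,\psi\rangle+\Lambda(\varphi,\psi)\}.\tag{6}
$$
*If all $\|\varphi_i\|\le r<1$, then*
$$
v_\varphi(\pi)\le L+\tfrac12\log\tfrac1{1-r^2}.\tag{7}
$$
*Moreover, (3) holds, and $C_\rho$ is nonnegative and invariant under isometries.*

*Proof.* The function $v_\varphi$ is concave because $\mathrm{KL}$ is convex. It is nonnegative because $g\sim\gamma$ is allowed. Optimizing $I$ for each $g$ and applying the Gibbs principle gives
$$
\sup_\pi\{v_\varphi(\pi)-\langle\pi,\psi\rangle\}=\Lambda(\varphi,\psi).
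$$
This proves "$\le$" in (6). Taking $\psi=0$ and bounding the maximum of the exponentials by their sum proves (7).

Let $\pi$ have full support. If $v_\varphi(\pi)=\infty$, then (6) already follows. Otherwise, concavity and nonnegativity make $v_\varphi$ finite on the simplex, and a supergradient $\psi$ at $\pi$ attains equality. For general $\pi$ and norms below one, apply this argument to the support of $\pi$. Then send the other $\psi_i$ to infinity and use dominated convergence.

Adding a constant to $\psi$ does not change the objective in (6). Hence $C_\rho=\inf_\varphi v_\varphi(\text{uniform})\ge0$, and minimax gives (3). Finally, consider vectors that are feasible for the pool $Oz_{1:N}$. Projecting them onto the range of $O$ preserves feasibility and, by conditional Jensen, does not increase $\Lambda$. This proves invariance. ∎

## Appendix B: Attaining the Robust Capacity

We show that Algorithm 1 realizes the laws $Q_i$ exactly, and that the detector's search costs about $\mathrm{KL}(\bar Q)$.

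*Proof of Theorem 2(a).* By invariance we may omit $O$. Fix the pool.

*Distortion-freeness.* The points $(g_j,T_j)$ form a Poisson process of intensity $\gamma\otimes dt$. The points $(g_j,T_j/q(g_j))$ with $q(g_j)>0$ therefore have intensity $\bar Q\otimes dt$. It follows that $g_J\sim\bar Q$ and that $\Theta=T_J/q(g_J)$ is an independent exponential variable of mean one. By step 3, $I$ is uniform and $g_J$ has law $Q_i$ given $I=i$.

*Search cost.* Given $(g_J,\Theta)$, the remaining points form a Poisson process on $\{(g,t):t>\Theta q(g)\}$. The expected number arriving before $T_J$ is at most $T_J$. Thus $\mathbb E[J\mid g_J]\le1+q(g_J)$, and
$$
\mathbb E\log J\le\mathbb E_{\bar Q}\log(1+q)\le\mathrm{KL}(\bar Q)+\mathbb E_{\bar Q}[1/q]\le\mathrm{KL}(\bar Q)+1.
$$
The objective in (3) is at least $-1$ at the chosen laws. Testing it with $\varphi=\rho z_i$, and applying (7) to the vectors $\sqrt\rho\,z_i$, gives
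$$
\mathrm{KL}(\bar Q)-1\le\rho^2\,\mathbb E\tfrac12\langle z_I,g_J\rangle_+^2\le\rho\Big(\mathrm{KL}(\bar Q)+L+\tfrac12\log\tfrac1{1-\rho}\Big).
$$
Hence $\mathrm{KL}(\bar Q)=O_\rho(\ell)$. By Jensen's inequality,
$$
\mathbb E\log\big(2J(1+\log J)^2\big)\le\mathrm{KL}(\bar Q)+O_\rho(\log\ell).
$$

*Evidence.* Since $\bar\Phi(x)\le e^{-x_+^2/2}$,
$$
\log\frac1{p_\kappa(z')}\ge\tfrac12\langle z',g_J\rangle_+^2-\log\big(2J(1+\log J)^2\big).
$$
Given $I=i$, the vector $z'$ lies in $B_\rho(z_i)$ and is independent of $g_J\sim Q_i$. The expectation is therefore at least the objective in (3) minus $O_\rho(\log\ell)$. Averaging over the pool completes the proof. ∎

## Appendix C: Proof of the Gaussian Selection Inequality

Gordon's theorem lets us move a selected vector to a law of small relative entropy, at a cost linear in the distance moved. Gaussian noise, however, charges for the squared distance. We first prove the linear statement and then convert between the two costs.

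**Lemma 7 (Linear transport cost).** *Let $w_i$ be finitely many unit vectors, $m\ge0$, and $\psi_i\in\mathbb R$. Let $(\Gamma,I)$ have any joint law with $\mathrm{KL}(\Gamma)<\infty$, and put $X=\Gamma w_I$. There is $X_1$, coupled with $X$, such that $\mathrm{KL}(X_1)+m\,\mathbb E\|X-X_1\|$ is at most both $\mathrm{KL}(X)$ and*
$$
\mathrm{KL}(\Gamma)+\mathbb E\psi_I+\log\mathbb E_{g\sim\gamma}\exp\max_i\{m\langle w_i,g\rangle-m^2/2-\psi_i\}.\tag{8}
$$

*Proof.* Let $F:\mathbb R^d\to\mathbb R$ be bounded and $m$-Lipschitz. Then
$$
F(x)=\sup_y\inf_{\|u\|=1}\{F(y)+m\langle u,x-y\rangle\},
$$
and $y,u$ may be restricted to countable dense sets. Take independent standard Gaussians $\Gamma_0\in\mathbb R^{d\times k}$, $h\in\mathbb R^d$, $g\in\mathbb R^k$, and $\zeta\in\mathbb R$. Define
$$
A_{(i,y),u}=\langle u,\Gamma_0w_i\rangle+\zeta,\qquad B_{(i,y),u}=\langle u,h\rangle+\langle w_i,g\rangle.
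$$
The covariances of $A$ exceed those of $B$ by $(1-\langle u,u'\rangle)(1-\langle w_i,w_{i'}\rangle)$. This is nonnegative and vanishes when $i=i'$. By Gordon's theorem, $m\zeta+\max_i\{F(\Gamma_0w_i)-\psi_i\}$ is stochastically dominated by $F(h)+\max_i\{m\langle w_i,g\rangle-\psi_i\}$. Exponentiating gives
$$
\mathbb E\,e^{\max_i\{F(\Gamma_0w_i)-\psi_i\}}\le\mathbb E\,e^{F(h)}\cdot\mathbb E\,e^{\max_i\{m\langle w_i,g\rangle-m^2/2-\psi_i\}}.
$$
We have $F(X)-\psi_I\le\max_i\{F(\Gamma w_i)-\psi_i\}$. The Gibbs principle for $\Gamma$ therefore shows that
$$
\sup_F\{\mathbb EF(X)-\log\mathbb E\,e^{F(h)}\}\tag{9}
$$
is at most (8). The Gibbs principle for $X$ shows that (9) is at most $\mathrm{KL}(X)$.

The set $\mathcal K=\{\nu:\mathrm{KL}(\nu)\le m^2/2\}$ is convex and weakly compact. By the Gaussian logarithmic Sobolev inequality, it contains every law proportional to $e^F\gamma$. Let $W_1$ denote the Wasserstein distance. Kantorovich–Rubinstein duality and minimax give
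$$
\min_{\nu\in\mathcal K}\{\mathrm{KL}(\nu)+mW_1(\mathrm{law}(X),\nu)\}=\sup_F\min_{\nu\in\mathcal K}\{\mathrm{KL}(\nu)-\mathbb E_\nu F+\mathbb EF(X)\}.
$$
The right side equals (9). Let $X_1$ have the minimizing law, optimally coupled with $X$. ∎

**Lemma 8 (From linear to quadratic cost).** *Let $X,X_0,X_1$ have finite $\mathrm{KL}$. Let $\omega>0$, $m\ge0$, $u=\omega m^2/2$, and $0<\theta\le\min\{1/2,\omega/(1+\omega)\}$. Suppose that $\|X-X_0\|\le\omega m$ and $m\|X-X_1\|\le v$ almost surely. Then some function $X'$ of $X$ satisfies*
$$
\mathrm{KL}(X')+\frac{\mathbb E\|X-X'\|^2}{2\omega}\le(1-\theta)\big(\mathrm{KL}(X_0)+u\big)+\theta\big(\mathrm{KL}(X_1)+v-u\big).
$$

*Proof.* Take $X'=(1-\theta)S_0(X)+\theta S_1(X)$ as in (5). Let $e_j=\|X-S_j(X)\|_{L^2}$ and $b=\|S_0(X)-S_1(X)\|_{L^2}$. Optimality of the maps gives $e_0\le\omega m$ and $me_1\le v$. We also have $b\ge|e_0-e_1|$ and
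$$
\mathbb E\|X-X'\|^2=(1-\theta)e_0^2+\theta e_1^2-\theta(1-\theta)b^2.
$$
Combine this with (5), and note that $(1-\theta)(1+\omega)\ge1$. The left side of the claim exceeds $(1-\theta)\mathrm{KL}(X_0)+\theta\,\mathrm{KL}(X_1)$ by at most
$$
\frac{(1-\theta)e_0^2+\theta e_1^2-\theta(e_0-e_1)^2}{2\omega}=\frac{(1-2\theta)e_0^2+2\theta e_0e_1}{2\omega}\le(1-2\theta)u+\theta v.\qquad∎
$$

Lemma 8 requires almost-sure distance bounds. We obtain them by conditioning on rounded distances, whose entropy is only $O(\log\ell)$.

*Proof of Theorem 3.* Shift $\psi$ so that $\Lambda(\varphi,\psi)=0$. Write $\varphi_i=r_iw_i$ with $\|w_i\|=1$, and set
$$
R=r_I,\qquad\omega=(1-R^2)/R^2,\qquad X=\Gamma w_I.
$$
By (4) and data processing, $\mathrm{KL}(X\mid R)\le\mathrm{KL}(X\mid I)\le\mathrm{KL}(\Gamma\mid I)\le L$.

*Step 1: a quadratic transport problem.* Define
$$
D=\inf_{X'}\Big\{\mathrm{KL}(X'\mid R)+\mathbb E\frac{\|X-X'\|^2}{2\omega}\Big\}\le L.
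$$
Here $X'$ ranges over vectors coupled with $(\Gamma,I)$, with $\xi$ independent of all three.

We have $Y=RX+\sqrt{1-R^2}\,\xi$. Given $R$, compare $(X',Y)$ with $(h,Rh+\sqrt{1-R^2}\,\xi)$ for an independent $h\sim\gamma$. The second coordinate of the latter pair has law $\gamma$. By the chain rule and convexity, the average relative entropy between the pairs is at most the expression in braces. Hence $\mathrm{KL}(Y)\le D$.

Choose $X_0$ attaining $D$ within $1$, and define
$$
U=\Big\lceil\frac{\|X-X_0\|^2}{2\omega}\Big\rceil,\qquad m=\sqrt{2U/\omega}.
$$
Then $\|X-X_0\|\le\omega m$, and
$$
\mathrm{KL}(X_0\mid R)+\mathbb EU\le D+2.\tag{10}
$$
In particular, $\mathsf H(U)\le1+\log\ell$.

*Step 2: a second transport.* Condition on $(R,U)$, which fixes $\omega$ and $m$. For every $i$ with $r_i=R$,
$$
m\langle w_i,g\rangle-\frac{m^2}2-U=m\langle w_i,g\rangle-\frac{m^2}{2R^2}\le\tfrac12\langle\varphi_i,g\rangle_+^2.
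$$
Apply Lemma 7 to these indices under the conditional law. The last term of (8) is at most $U+\Lambda(\varphi,\psi)=U$. By (4), $\mathrm{KL}(\Gamma\mid R,U)\le\mathsf H(R)+\mathsf H(U)$.

Let $X_1$ be the resulting vector, and put $V=\lceil m\|X-X_1\|\rceil$. Averaging over $(R,U)$ gives
$$
\mathrm{KL}(X_1\mid R,U)+\mathbb EV-\mathbb EU\le\mathbb E\psi_I+\mathsf H(R)+\mathsf H(U)+1.\tag{11}
$$
The other bound in Lemma 7 gives
$$
1+\mathbb EV\le2+\mathrm{KL}(X\mid R,U)\le2+L+\mathsf H(U)\le2\ell.
$$
Thus $\mathsf H(V)\le2+\log\ell$.

*Step 3: interpolation.* Condition on $(R,U,V)$ and apply Lemma 8 with $\theta=\Delta$. This is allowed because $\omega/(1+\omega)=1-R^2\ge\Delta$. The resulting $X'$ competes in the definition of $D$, and $\mathrm{KL}(X'\mid R)\le\mathrm{KL}(X'\mid R,U,V)$. Using (4), (10), and (11),
$$
\begin{aligned}
D&\le(1-\Delta)\big(\mathrm{KL}(X_0\mid R,U,V)+\mathbb EU\big)+\Delta\big(\mathrm{KL}(X_1\mid R,U,V)+\mathbb EV-\mathbb EU\big)\\
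&\le(1-\Delta)D+\Delta\big(\mathbb E\psi_I+\mathsf H(R)\big)+2+\mathsf H(U)+\mathsf H(V).
\end{aligned}
$$
Since $\mathsf H(R)\le\log(1/\Delta)\le1/\Delta$, rearranging yields
$$
D\le\mathbb E\psi_I+\frac{6+2\log\ell}\Delta\le\mathbb E\psi_I+\frac{8\log\ell}\Delta.\qquad∎
$$

## Appendix D: The Upper Bound for Every Scheme

Throughout this appendix, $\mu$ lives in $\mathbb R^k$. The vectors $\varphi_i$ in (2) depend on the entire pool, but an edit sees only the released output. We first show that this restriction costs at most $\log2$.

Call a joint law of $(z_{1:N},I,g)$ a *strategy* if $z_{1:N}\sim\mu^N$, $z_I\sim\mu$, and $\mathrm{KL}(g\mid z_{1:N})<\infty$. For a map $\varphi$ on the support of $\mu$ with $\varphi(z)\in B_\rho(z)$, define the convex function
$$
\mathrm{val}(\varphi)=\sup_{\text{strategies}}\Big\{\mathbb E\tfrac12\langle\varphi(z_I),g\rangle_+^2-\mathrm{KL}(g\mid z_{1:N})\Big\}.
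$$

**Lemma 9 (The edit need not see the pool).** *Some such map $\varphi^*$ satisfies $\mathrm{val}(\varphi^*)\le C_{\rho,N}(\mu)+\log2$.*

*Proof.* Strategies form a convex set, on which the expression in braces is concave. By minimax, it suffices to fix a strategy and bound the minimum of this expression over $\varphi$.

Let $Q_z$ be the law of $g$ given $z_I=z$, let $q_z$ be its $\gamma$-density, and let $\bar q=\sum_z\mu(z)q_z$. For each pool, use $Q_i=Q_{z_i}$ in (3). The first term of (3) then averages to $\min_\varphi\mathbb E\frac12\langle\varphi(z_I),g\rangle_+^2$.

For the second term, symmetry and Jensen's inequality over the other $N-1$ candidates give
$$
\mathbb E\,\mathrm{KL}\Big(\frac1N\sum_iQ_{z_i}\Big)\le\mathbb E\log\Big(\frac{q_{z_I}(g)}N+\bar q(g)\Big),
$$
where the right side is evaluated under the strategy. Let $f$ be the $\gamma$-density of $g$ given the pool. Then
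$$
\mathbb E\,\frac{q_{z_I}(g)/N+\bar q(g)}{f(g)}\le\mathbb E\,\frac{N^{-1}\sum_iq_{z_i}(g)+\bar q(g)}{f(g)}\le2.
$$
By Jensen's inequality, the average second term is at most $\mathbb E\log f(g)+\log2=\mathrm{KL}(g\mid z_{1:N})+\log2$. The claim follows from (3). ∎

We next turn a map $\varphi$ into an actual edit. For $d\ge k$, draw a standard Gaussian $d\times k$ matrix $\Gamma$, independent of the key and the pool, and set $O=\Gamma(\Gamma^{\mathsf T}\Gamma)^{-1/2}$. Run the scheme on $Oz_{1:N}$. With fresh $\xi\sim\gamma$, define
$$
Y_z=\Gamma\varphi(z)+\sqrt{1-\|\varphi(z)\|^2}\,\xi,\qquad Y=Y_{z_I}.\tag{12}
$$

**Lemma 10 (Realizing the edit).** *Suppose that $\|\varphi(z)\|\le1$ and $\langle\varphi(z),z\rangle>\rho$ on the support of $\mu$. For almost every $\Gamma$ there is a $\rho$-edit for $O\mu$ that returns either $Y/\|Y\|$ or its input. The second case has overall probability at most $\epsilon_d$, where $\epsilon_d\to0$ as $d\to\infty$ and $\epsilon_d$ does not depend on the scheme.*

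*Proof.* On input $Oz$, return $Y_z/\|Y_z\|$ if it meets the cosine constraint, and return $Oz$ otherwise. As $d\to\infty$, we have in probability
$$
\frac{\|Y_z\|}{\sqrt d}\to1,\qquad\frac{\langle Oz,\xi\rangle}{\sqrt d}\to0,\qquad\frac{\langle Oz,\Gamma\varphi(z)\rangle}{\sqrt d}=\big\langle z,(\Gamma^{\mathsf T}\Gamma/d)^{1/2}\varphi(z)\big\rangle\to\langle z,\varphi(z)\rangle.
$$
A union bound over the finite support completes the proof. ∎

*Proof of Theorem 2(b).*

*Rounding the norms.* Let $\eta=\sqrt{(\log\ell)/\ell}$ and $\Delta=\eta(1-\rho)/2$. For each $z$, put $a=(1-\eta)\varphi^*(z)+\eta\rho z$, so that $\langle a,z\rangle\ge\rho$. Choose $u\in(0,(1-\rho)/2]$ for which $\|a\|+\eta u$ is a multiple of $\Delta$. Define
$$
\chi(z)=\rho z+u\frac a{\|a\|},\qquad\varphi(z)=(1-\eta)\varphi^*(z)+\eta\chi(z)=\Big(1+\frac{\eta u}{\|a\|}\Big)a.
$$
Then $\langle\varphi(z),z\rangle>\rho$, and $\|\varphi(z)\|$ is a positive multiple of $\Delta$ that is at most $1-\Delta$. Also $\chi(z)\in B_\rho(z)$ and $\|\chi(z)\|\le(1+\rho)/2$. Convexity, Lemma 9, and (7) give
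$$
\mathrm{val}(\varphi)\le C_{\rho,N}(\mu)+\log2+O_\rho(\eta\ell).
$$

*Bounding the information.* Consider the experiment (12). Since the scheme is distortion-free for each $O\mu$, we have $z_I\sim\mu$. For each pool, let $\pi$ be the conditional law of $I$. Choose $\psi$ attaining (6) within $1$ for the vectors $\varphi(z_1),\dots,\varphi(z_N)$.

Given the key and the pool, $\Gamma$ is still standard Gaussian. Applying Theorem 3 conditionally and averaging yields
$$
\mathrm{KL}(Y\mid\kappa,z_{1:N})\le\mathbb E\,v_\varphi(\pi)+1+\frac{8\log\ell}\Delta.
$$
Any choice of laws for $(I,g)$ with these marginals $\pi$, one for each pool, is a strategy. Thus $\mathbb E\,v_\varphi(\pi)\le\mathrm{val}(\varphi)$, and
$$
\mathrm{KL}(Y\mid\kappa,z_{1:N})\le C_{\rho,N}(\mu)+O_\rho\big(\sqrt{\ell\log\ell}\big).
$$
The left side is also at most $L$, by Step 1 of Appendix C.

*Bounding the evidence.* Let $P=p_\kappa(Y/\|Y\|)$ and $\lambda=1-1/\ell$. If $Y$ were standard Gaussian and independent of the key and the pool, validity would give $\mathbb EP^{-\lambda}\le1/(1-\lambda)=\ell$. By the Gibbs principle,
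$$
\mathbb E\log\frac1P\le\frac{\mathrm{KL}(Y\mid\kappa,z_{1:N})+\log\ell}{\lambda}\le\mathrm{KL}(Y\mid\kappa,z_{1:N})+1+2\log\ell.
$$

It remains to consider the event that the edit of Lemma 10 returns its input. The union bound gives $\Pr[p_\kappa(Oz_I)\le\alpha]\le N\alpha$, so $\mathbb E\log^2p_\kappa(Oz_I)\le\ell^2$. By Cauchy–Schwarz, this event contributes at most $\ell\sqrt{\epsilon_d}$, which is at most $1$ for large $d$. The claimed bound therefore holds on average over $\Gamma$, and hence for some $\Gamma$. ∎

## Appendix E: Semantic Entropy and Robust Detection

We first show that Algorithm 2 selects uniformly. We then use semantic entropy to show that it usually accepts.

*Proof of Theorem 4(a).*

*Distortion-freeness.* Fix the pool, and call the law of $(I',J',\kappa')$ the *planted law*. Relative to counting measure and the Gaussian law of the key, it has density $Z(\kappa)\pi(i,j\mid\kappa)$, where $\pi(i,j\mid\kappa)$ is proportional to $q_i(g_j)$.

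On the acceptance event, $(I,J,\kappa,I',J',\kappa')$ has density
$$
\min\{Z(\kappa),Z(\kappa')\}\,\pi(i,j\mid\kappa)\,\pi(i',j'\mid\kappa').\tag{13}
$$
This is symmetric in the two triples, so $\Pr[\text{accept},I=i]=\Pr[\text{accept},I'=i]$. The returned index therefore has the law of $I'$, which is uniform.

Since $\mathbb EZ=1$, formula (13) has two further consequences. The subprobability law of $(I,J,\kappa)$ on acceptance is dominated by the planted law. Also, for two independent Gaussian keys $\kappa_1,\kappa_2$,
$$
\Pr[\text{reject}]=\tfrac12\mathbb E|Z(\kappa_1)-Z(\kappa_2)|\le\mathbb E|Z-1|.
$$

*Parameters.* We prove the bound $1-8\delta$, which suffices after rescaling $\delta$. Set
$$
t=\sqrt{\frac{2L_*}{1-s}},\quad b=\sqrt{2\log(1/\delta)},\quad a=\frac2\delta e^{st^2/2+2tb},\quad K=\lceil a/\delta^2\rceil,\quad n=\lceil\delta e^{L_*}\rceil\le N.
$$

*Acceptance.* We now average over the pool as well. The variable $Z$ is the mean of its analogues for the $n$-element subpools. By the triangle inequality, it suffices to bound $\mathbb E|Z-1|$ for a pool of size $n$.

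Call a candidate in this pool *isolated* if its cosine with each other candidate is below $s$. By (1), the expected fraction that is not isolated is at most $(n-1)e^{-H}\le\delta$. For independent standard Gaussians $x_0,\dots,x_n$, let
$$
f(g)=\frac1n\sum_{i\text{ isolated}}q_i(g),\qquad f^*=\frac1n\sum_{i=1}^ne^{t(\sqrt s\,x_0+\sqrt{1-s}\,x_i)-t^2/2}.
$$
Apply Kahane's inequality to the isolated indices and then restore the missing nonnegative terms. This gives
$$
\mathbb E(f-a)_+\le\mathbb E(f^*-a)_+\le\mathbb E[f^*\mathbf 1\{f^*>a\}].
$$
By symmetry and a Gaussian shift, the last expression is the probability that
$$
e^{st^2/2+t\sqrt s\,x_0}\Big(\frac{e^{L_*+t\sqrt{1-s}\,x_1}}n+\frac1n\sum_{i\ge2}e^{t\sqrt{1-s}\,x_i-L_*}\Big)>a.
$$
With probability at least $1-2\delta$, we have $x_0,x_1\le b$ and, by Markov's inequality, the second term in parentheses is at most $1/\delta$. The left side is then at most $a$. Hence $\mathbb E(f-a)_+\le2\delta$.

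Thus $\frac1n\sum_iq_i$ is the sum of $\min\{f,a\}$ and a nonnegative remainder of mean at most $3\delta$. Given the pool, the first part has variance at most $a$. Averaging over the $K$ independent directions gives
$$
\mathbb E|Z-1|\le\sqrt{a/K}+6\delta\le7\delta.
$$

*Detection.* Under the planted law, given the pool, $I$, and $z'$, the score $\langle g_J,z'\rangle$ is Gaussian with variance one and mean at least $\rho t$. By domination, the algorithm accepts and this score is at least $\rho t-b$ with probability at least $1-8\delta$. On that event,
$$
\log\frac1{p_\kappa(z')}\ge\frac{\rho^2t^2}2-tb-\log\big(2K(1+\log K)^2\big)\ge\frac{\rho^2-s}{1-s}L_*-O_{s,\delta}\big(1+\sqrt{L_*}\big).
$$
Since $p_\kappa\le1$, we may replace the coefficient by its positive part. ∎

For the upper bound, we use candidates that share one direction and let the edit add noise to what distinguishes them.

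*Proof of Theorem 4(b).* Fix $r\in(\sqrt\beta,1)$. Choose $s'\in(0,s)$ so that $c=\sqrt{s'+r^2(1-s')}>\rho$. For orthonormal vectors $e_0,e_1,\dots$, let $\mu$ be uniform on
$$
z^{(a)}=\sqrt{s'}\,e_0+\sqrt{1-s'}\,e_a,\qquad1\le a\le\lceil e^H\rceil.
$$
Every rotated copy of $\mu$ satisfies (1). Define
$$
\varphi(z^{(a)})=\frac{\sqrt{s'}\,e_0+r^2\sqrt{1-s'}\,e_a}{c}.
$$
Then $\langle\varphi(z),z\rangle=c>\rho$ and $1-\|\varphi(z)\|^2=r^2(1-r^2)(1-s')/c^2$. If $z_I=z^{(A)}$, the vector (12) becomes
$$
Y=\frac{\sqrt{s'}\,\Gamma e_0+r\sqrt{1-s'}\,\tilde Y}{c},\qquad\tilde Y=r\,\Gamma e_A+\sqrt{1-r^2}\,\xi.
$$

Condition on the key, the pool, and $\Gamma e_0$. The pool has at most $n=\lceil e^{L_*}\rceil$ distinct members, so $\Gamma e_A$ has a $\gamma$-density $f\le n$. Detection of $Y/\|Y\|$ is an event of the form $\tilde Y\in\mathcal A$. Replacing $\tilde Y$ by an independent Gaussian makes $Y$ independent of the key, so validity gives $\mathbb E\gamma(\mathcal A)\le\alpha$.

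For every $u>0$, hypercontractivity and Jensen's inequality yield
$$
\Pr[\tilde Y\in\mathcal A]\le\mathbb E\big[\|f\|_{1+r^2u}\,\gamma(\mathcal A)^{u/(1+u)}\big]\le n^{r^2u}\alpha^{u/(1+u)}.
$$
The infimum of the right side over $u$ is $\exp\big(-(\sqrt{\log(1/\alpha)}-r\sqrt{\log n})_+^2\big)$. Take $r$ close enough to $\sqrt\beta$ that this is within $\delta/2$ of the exponential in the theorem. Then take $d$ large enough that $\epsilon_d\le\delta/2$ in Lemma 10. The bound holds on average over $\Gamma$, and hence for some $\Gamma$. ∎

## Appendix F: Hash Codes under Edits

Short codes cannot produce small false-positive rates, and long codes rarely survive an edit. We combine these two observations.

*Proof of Proposition 5.* The scheme gives each code $c\in\{0,1\}^M$ an independent uniform score $F(c)$. It selects the occupied code maximizing $\log F(c)/n_c$, where $n_c$ is its multiplicity, and returns a uniform member of that code. Each candidate is returned with probability $1/N$ (Yossef et al., 2026). The detector examines the observed code and possibly some of its Hamming neighbors, and fires if an examined score is at least $\tau$.

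By rotation invariance, every fixed embedding has the same false-positive probability $\alpha\ge1-\tau$. A union bound over all codes gives $\mathrm{TPR}\le2^M\alpha$.

For a second bound, draw an edit $z_i'$ of every candidate in advance. Condition on the pool, these edits, and the hyperplanes. Suppose that the code $c_i$ of $z_i$ is not examined for $z_i'$. The probability of selecting $i$ is nonincreasing in the scores other than $F(c_i)$. Detection of $z_i'$ is nondecreasing in those scores and does not involve $F(c_i)$. Harris's correlation inequality gives
$$
\Pr[I=i,\ z_i'\text{ detected}]\le\tfrac1N\Pr[z_i'\text{ detected}].
$$
If $c_i$ is examined, we bound the left side by $1/N$. This case requires that at most one bit changes. Over the hyperplanes, each bit survives independently with probability $b=1-\arccos(\rho)/\pi<1$. Summing over $i$ and averaging gives
$$
\mathrm{TPR}\le\alpha+(M+1)b^{M-1}.
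$$

Use the first bound when $2^M\le\alpha^{-1/2}$ and the second otherwise. This proves $\mathrm{TPR}\le A_\rho\alpha^{c_\rho}$. Integrating this tail bound for the associated $p$-value shows that the evidence is $O_\rho(1)$. ∎
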